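\documentclass[a4paper,12pt]{amsart}
\usepackage{geometry,amssymb}
\usepackage[inline]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb R}
\newcommand{\Meas}{\mathcal M(\R^d)}
\newcommand{\Bad}{\mathcal S}
\newcommand{\tail}{\overline F}

\title[The Mass of Central Regions]{Reconstruction of the Mass of Central Regions from Halfspace Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The central regions of a measure in $\R^d$ are the upper level sets of its halfspace depth. The depth function shows where these regions are. We ask whether it also shows how much mass they hold, and find that the answer changes between dimensions three and four. Let $\mu$ and $\nu$ be non-atomic probability measures with the same depth, let $L>1$, and suppose that the region of level $L\alpha$ has $\nu$-probability at least $1-\varepsilon$. If $d\le 3$, the region of level $\alpha$ has $\mu$-probability at least $1-C\varepsilon$, where $C$ depends only on $L$. If $d\ge4$, its $\mu$-probability can be as small as $\varepsilon$, however large $L$ and however small $\varepsilon$ are, even when both measures have positive densities.
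\end{abstract}

\maketitle

\section{The Mass Reconstruction Problem}

Let $\Meas$ be the set of finite Borel measures on $\R^d$. The \emph{halfspace depth} \cite{Tukey} of $x\in\R^d$ with respect to $\mu\in\Meas$ is
\[
D(x;\mu)=\inf\{\mu(H)\colon H\text{ is a closed halfspace and }x\in H\},
\]
and $D_\alpha(\mu)=\{x\colon D(x;\mu)\ge\alpha\}$ is the \emph{central region} of level $\alpha$. This note concerns the mass left outside that region,
\[
w(\alpha;\mu)=\mu\bigl(\R^d\setminus D_\alpha(\mu)\bigr).
\]
For a random vector $X$ with distribution $\mu$, this is the probability that $D(X;\mu)<\alpha$. The function $w$ thus converts depth levels into coverage probabilities, and depth values into ranks \cite{LiuSingh}. For a non-atomic distribution on the line, $w(\alpha;\mu)=\min\{2\alpha,1\}$. No such formula exists for $d\ge2$.

The depth determines finitely atomic measures \cite{SR} and measures with smooth depth contours \cite{KZ,NSW}, but it does not determine all measures \cite{Nagy}. Laketa and Nagy \cite{LN} therefore asked what the depth of an arbitrary measure says about the location of its mass. They proved that the support lies in the closure of the union of the depth contours, and that each atom is an extreme point of the central regions over a range of levels as long as its mass. We take up the quantitative question that their theorem suggests. \emph{Does the depth determine, at least in order of magnitude, how the mass is divided among the contours?}

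We have not found this question in the literature, and the counterexamples in \cite{Nagy} and \cite[Example~2]{LN} do not answer it (see Example~\ref{ex:cubes}). The function $w$ itself is known in convex geometry as the measure of the wet part. It is estimated by economic cap coverings, which are available for convex bodies \cite{BL} and for log-concave measures \cite{Pafis}. For general measures, B\'ar\'any et al.\ \cite{BFGHR} related $w$ to random polytopes, with a logarithmic loss in the level that they showed to be necessary already in the plane.

Section~\ref{sec:prelim} contains two preliminary lemmas. The main theorem is stated in Section~\ref{sec:main} and proved in the Appendix. It says that
\begin{enumerate*}[label=(\roman*)]
\item for $d\le3$, a packing number computed from two depth contours gives two-sided bounds on $w$, for every measure;
\item hence in these dimensions the depth determines $w$ up to constant factors in the value and in the level; and
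\item for each $d\ge4$ this fails completely.
\end{enumerate*}
Examples follow in Section~\ref{sec:examples}.

\section{Preliminaries: Outer Mass and Packing Numbers}\label{sec:prelim}

\subsubsection*{Notations.}
Halfspaces are closed unless they are called open, $\bd$ is the boundary, and $|\cdot|$ is the Euclidean norm. An integrable function is identified with the signed measure of which it is the density. The image of $\mu$ under a map $A$ is written $A\mu$. A halfspace $H$ is \emph{minimizing} for $\mu$ at $x\in\bd H$ if $\mu(H)=D(x;\mu)$. An absolutely continuous measure has a minimizing halfspace at every point. For $\beta>0$ the region $D_\beta(\mu)$ is compact and convex, and its complement is the union of all open halfspaces of mass less than $\beta$.

\subsection{The outer part of a measure}
By \cite[Theorem~3(ii)]{LN}, an atom $x$ of $\mu$ remains an extreme point of $D_\beta(\mu)$ while $\beta$ runs through the interval $(D(x;\mu)-\mu(\{x\}),D(x;\mu)]$. We count its mass as leaving the central region gradually over that interval. Accordingly, let $\kappa_\beta\le\mu$ be the measure that agrees with $\mu$ outside $D_\beta(\mu)$, and inside $D_\beta(\mu)$ consists of the atoms
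\[
\kappa_\beta(\{x\})=\max\{0,\ \beta-D(x;\mu)+\mu(\{x\})\}.
\]
Put $w^+(\beta;\mu)=\kappa_\beta(\R^d)$. If $\mu$ has no atoms, then $w^+(\beta;\mu)=w(\beta;\mu)$.

\begin{lemma}\label{lem:outer}
If $\beta>0$ and a halfspace $H$ meets $D_\beta(\mu)$, then $\kappa_\beta(H)\ge\beta$.
\end{lemma}

\begin{proof}
Let $u$ be an inner normal of $H$. Suppose first that $\langle u,\cdot\rangle$ attains its maximum over $D_\beta(\mu)$ at a single point $a$. The translate $H_a\subseteq H$ of $H$ with $a$ on its boundary meets $D_\beta(\mu)$ only in $a$. Thus $\kappa_\beta(H_a\setminus\{a\})=\mu(H_a\setminus\{a\})\ge D(a;\mu)-\mu(\{a\})$, and $\kappa_\beta(H_a)\ge\beta$. Such normals are dense, because a support function is differentiable almost everywhere. In general, approximate $u$ by them, keep a point of $H\cap D_\beta(\mu)$ on the boundary, and use the reverse Fatou lemma.
\end{proof}

\subsection{Packing numbers}
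The next lemma repeats the usual argument for the centerpoint theorem.

\begin{lemma}\label{lem:helly}
If $\beta>0$ and a halfspace $H$ is disjoint from $D_\beta(\mu)\ne\emptyset$, then $\mu(H)\le d\beta$.
\end{lemma}

\begin{proof}
A compact convex set $Q\subset H$ is covered by finitely many open halfspaces of mass less than $\beta$. Their complements all contain $D_\beta(\mu)$. By Helly's theorem, applied to $Q$ and these complements, at most $d$ of the open halfspaces cover $Q$. Now let $Q$ exhaust $H$.
\end{proof}

For $0<\alpha<\beta$ with $D_\beta(\mu)\neq\emptyset$, call $\tau\in\Meas$ \emph{admissible} if $\tau(H)\le1$ for every halfspace $H$ disjoint from $D_\beta(\mu)$. The same bound then holds for open halfspaces. Define the \emph{packing number}
\[
N(\alpha,\beta)=\sup\bigl\{\tau\bigl(\R^d\setminus D_\alpha(\mu)\bigr)\colon\tau\text{ is admissible}\bigr\}.
\]
It depends on $\mu$ only through the two sets $D_\alpha(\mu)$ and $D_\beta(\mu)$.

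\section{Main Result}\label{sec:main}

Lemma~\ref{lem:helly} says that $\mu/(d\beta)$ is admissible, so the depth always provides an upper bound on $w$. Part~\ref{p1} of our theorem shows that for $d\le3$ this bound has the right order, and part~\ref{p2} compares two measures with a common depth. Part~\ref{p3} shows that for $d\ge4$ no functional of the depth can play the same role.

\begin{theorem}\label{thm}
Let $L>1$ and $C=12\bigl(4+\frac{6L}{L-1}\bigr)e^{6/(L-1)}$.
\begin{enumerate}[label=(\roman*)]
\item\label{p1} Let $d\le3$, $\mu\in\Meas$, $\alpha>0$ and $\beta=L\alpha$. If $D_\beta(\mu)\ne\emptyset$, then
\[
w(\alpha;\mu)\le d\beta\,N(\alpha,\beta)\le C\,w^+(\beta;\mu).
\]
\item\label{p2} If $d\le3$ and $\mu,\nu\in\Meas$ have the same depth function, then
\[
w(\alpha;\mu)\le C\,w^+(L\alpha;\nu)\qquad\text{for all }\alpha>0.
\]
\item\label{p3} Let $d\ge4$ and $\varepsilon>0$. There are probability measures $\mu,\nu$ with positive densities and the same depth at every point of $\R^d$, and a level $\alpha>0$, such that their common central regions satisfy
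\[
\mu(D_\alpha)\le\varepsilon\qquad\text{and}\qquad\nu(D_{L\alpha})\ge1-\varepsilon.
\]
\end{enumerate}
\end{theorem}

For non-atomic measures with a common depth $D$ in dimension $d\le3$, integration of~\ref{p2} gives $\int D^{-k}\,d\mu\le CL^k\int D^{-k}\,d\nu$ for all $k>0$. In particular, the depth function decides which negative moments of $D(X;\mu)$ are finite. In~\ref{p3}, by contrast, a typical observation from $\nu$ is at least $L$ times deeper than a typical observation from $\mu$.

The proof of~\ref{p1} uses Clarkson's sampling lemma for linear programs \cite{Clarkson,GW}. The dimension enters because, for $d\le3$, a polytope has at most twice as many facets as vertices. The same threshold is known for the size of $\varepsilon$-nets for halfspaces \cite{MSW,PT}, and random polytopes in $\R^4$ with quadratically many faces appear in \cite{BFGHR}. Those examples concern a single measure. The difficulty in~\ref{p3} is to keep two depth functions exactly equal.

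In outline, we arrange that near some point the minimizing halfspaces follow the $M$ facets of a three-dimensional cone. We move mass $s$ outwards across each facet, and a single mass $s$ inwards at the apex. A halfspace that follows a facet gains $s$ and loses $s$, although mass $sM$ has moved outwards. Other halfspaces do notice the change, so we add an auxiliary measure that prevents them from being minimizing. A fourth coordinate allows this measure to be much lighter than $sM$. It also allows many cones to share one base, whose mass then becomes negligible.

\section{Examples}\label{sec:examples}

\begin{example}\label{ex:cubes}
The function $w$ cannot be recovered exactly for any $d\ge2$. In \cite[Example~2]{LN}, the measure $\mu$ is a product of Cauchy distributions with weight $1/d$ plus an atom at the origin, and $\nu$ is the average of the Cauchy distributions on the coordinate axes. Their common central regions are cubes, and for $0<\alpha<1/(2d)$,
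\[
w(\alpha;\nu)=2d\alpha,\qquad w(\alpha;\mu)=\frac{1-(1-2d\alpha)^d}{d}.
\]
The ratio takes all values in $(1,d)$. It is bounded for a general reason. Whenever $D_\alpha$ is a cube with no atom at a vertex, Lemmas~\ref{lem:outer} and~\ref{lem:helly} give $\alpha\le w(\alpha;\cdot)\le2d^2\alpha$. This covers the examples of \cite{Nagy} as well.
\end{example}

\begin{example}
Suppose we know about $\mu\in\mathcal M(\R^3)$ only that $D_\alpha(\mu)$ and $D_\beta(\mu)$, where $\beta=L\alpha$, are concentric balls of radii $R>r$. A point outside the larger ball lies beyond a uniformly random tangent plane of the smaller ball with probability at least $(R-r)/(2R)$. Hence $N(\alpha,\beta)\le 2R/(R-r)$, and uniform measures on spheres of radius slightly above $R$ show that equality holds. Part~\ref{p1} gives
\[
w(\alpha;\mu)\le\frac{6\beta R}{R-r}\le C\,w^+(\beta;\mu).
\]
\end{example}

\begin{example}
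The correction for atoms is needed in~\ref{p1}. Let $\mu$ put mass $1/n$ at each vertex of a convex $n$-gon in $\R^2$, and let $\alpha<\beta\le1/n$. Both regions equal the polygon, so $w(\beta;\mu)=0$. Unit masses just outside the midpoints of the edges form an admissible measure, so $N(\alpha,\beta)\ge n$. This matches $w^+(\beta;\mu)=n\beta$.
\end{example}

\section{Conclusion}

In dimension at most three, the halfspace depth controls the mass outside its central regions even when it does not identify the measure. From dimension four on, no useful estimate of the coverage of a central region can, in general, be read from the depth alone. We have not optimized the constant $C$. It diverges as $L\downarrow1$, and we do not know whether part~\ref{p2} holds for $L=1$ with some finite constant when $d=2$ or $d=3$.

\appendix

\section{Proof of Theorem~\ref{thm}, parts~\ref{p1} and~\ref{p2}}

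The first inequality in~\ref{p1} follows from Lemma~\ref{lem:helly}. For the second, assume $0\in D_\beta(\mu)$ and put $\lambda=2d/(\beta-\alpha)$. Let $S$ be a simplex with $0$ in its interior, let $\Xi$ be a Poisson process with intensity $\lambda\kappa_\beta$, and let $P=\conv(S\cup\Xi)$. Call a facet of $P$ \emph{good} if the open halfspace beyond it is disjoint from $D_\beta(\mu)$.

Let $U_S$ be the open set of all points $x$ that lie in the interior of a halfspace $H_x$ with $\mu(H_x)<\alpha$ and $H_x\cap S=\emptyset$. We claim that each $x\in U_S$ lies beyond a good facet with probability at least $e^{-\lambda\alpha}/2$.

With probability at least $e^{-\lambda\alpha}$ no point of $\Xi$ falls in $H_x$. Condition on this event. Then $x\notin P$, and $\Xi$ is a Poisson process with intensity $\lambda\kappa'$, where $\kappa'$ is the restriction of $\kappa_\beta$ to $\R^d\setminus H_x$. Order the vectors $u\in\R^d$ by the value of $\langle u,x\rangle$, breaking ties lexicographically, and let $u(\Xi)$ be the largest element of the polar polytope of $P$. It is a vertex of that polytope. So $G=\{\xi\colon\langle u(\Xi),\xi\rangle>1\}$ is the open halfspace beyond a facet of $P$, and $x\in G$.

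Adding a point $\xi$ to $\Xi$ changes $u(\Xi)$ exactly when $\xi\in G$. On the other hand, at most $d$ points of $\Xi$, counted with multiplicity, change $u(\Xi)$ when removed. Indeed, the elements of the polar of $S$ that are larger than $u(\Xi)$ form a convex set. That set is excluded by the constraints $\langle u,\xi\rangle\le1$, $\xi\in\Xi$, all of which hold at $u=0$. By Helly's theorem, at most $d$ of them suffice to exclude it. The Mecke equation \cite[Theorem~4.1]{LP} now gives
\[
\lambda\,\mathsf E\,\kappa'(G)=\mathsf E\,\#\{\xi\in\Xi\colon u(\Xi\setminus\{\xi\})\ne u(\Xi)\}\le d.
\]
By Markov's inequality, $\kappa'(G)\le2d/\lambda=\beta-\alpha$ with conditional probability at least $1/2$. In that case $\kappa_\beta(G)<\beta$, so the facet is good by Lemma~\ref{lem:outer}. The claim follows.

Since $d\le3$, the polytope $P$ has at most $2(\#\Xi+4)$ facets. For an admissible $\tau$, the claim and Fubini's theorem yield
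\[
\tfrac12e^{-\lambda\alpha}\,\tau(U_S)\le2\bigl(\lambda w^+(\beta;\mu)+4\bigr).
\]
A halfspace of mass less than $\alpha$ does not contain $0$. Hence $U_S$ increases to $\R^d\setminus D_\alpha(\mu)$ as $S$ shrinks to $0$. Lemma~\ref{lem:outer} gives $w^+(\beta;\mu)\ge\beta$, and therefore
\[
d\beta N(\alpha,\beta)\le4d\,e^{\lambda\alpha}(\lambda\beta+4)\,w^+(\beta;\mu)\le Cw^+(\beta;\mu).
\]

If $D_{L\alpha}\ne\emptyset$, part~\ref{p2} follows from the first inequality of~\ref{p1} for $\mu$ and the second for $\nu$. Otherwise $w^+(L\alpha;\nu)=\nu(\R^d)$. By the centerpoint theorem \cite[Lemma~6.3]{DG}, some point has depth at least $\mu(\R^d)/(d+1)$. Thus $\mu(\R^d)\le(d+1)\nu(\R^d)$, which suffices.

\section{Proof of Theorem~\ref{thm}, part~\ref{p3}}

Let $d\ge4$. Write points as $x=(p,q)$, with $p=(p_0,p_1,\dots,p_{d-3})\in\R^{d-2}$ and $q=(q',q'')\in\R^2$. Let $e_0$ be the unit vector of the coordinate $p_0$. For $t\in\R$, $z\in\R^{d-3}$ and $y\in\R^2$ put
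\[
H(t,z,y)=\{x\in\R^d\colon\langle(1,z,y),x\rangle\ge t\}.
\]
For a halfspace $H$, let $H^\circ$ be its translate with $0$ on the boundary. The tail function of the standard normal distribution is denoted by $\tail$.

\subsection{Two lemmas}
The first lemma approximates a displacement of mass by one that only a compact family of halfspaces can detect. It rests on the projection-slice identity of tomography \cite{Natterer}.

\begin{lemma}\label{lem:dipole}
Let $\varphi\in L^1(\R^d)$ be real and let $h\in\R$. Then $\varphi(\cdot-he_0)-\varphi$ is an $L^1$-limit of real functions $\pi$, for each of which there are $T>r>0$ such that
\begin{enumerate}[label=(\alph*)]
\item $\pi(H)=0$ for a halfspace $H$, unless $\bd H=\bd H(t,z,y)$ with $|t|,|z|,|y|\le T$;
\item $\pi(H(t,z,y))=\pi(H(t,z,0))$ whenever $|y|\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\zeta=(z,y)$. Let $X_R$ be the space of real Schwartz functions $\Phi(t,\zeta)$ that vanish for $|\zeta|\ge R$, and let $\widehat\Phi$ be the Fourier transform in $t$. Put
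\[
g(\lambda,\xi)=-i\lambda\,\widehat\Phi(\lambda,\xi/\lambda)\quad\text{for }\lambda\ne0,\qquad g(0,\xi)=0.
\]
Take a smooth dyadic partition of unity $\sum_{k\in\mathbb Z}\chi(2^{-k}\lambda)=1$ on $\R\setminus\{0\}$. The functions $\chi(\lambda)g(2^k\lambda,2^k\xi)$ are supported in one compact set. Their derivatives up to order $d+1$ are bounded by $2^{-|k|}$ times a Schwartz seminorm of $\Phi$. The $L^1$-norms of their inverse Fourier transforms therefore obey a bound of the same form, and these norms do not change when the dilation is undone. Summing over $k$, we see that $g$ is the Fourier transform of a real $\pi_\Phi\in L^1(\R^d)$, and that $\Phi\mapsto\pi_\Phi$ is continuous from $X_R$ to $L^1$.

The image of $\pi_\Phi$ under $\langle(1,\zeta),\cdot\rangle$ has Fourier transform $g(\lambda,\lambda\zeta)$, so it equals $-\partial_t\Phi(\cdot,\zeta)$. Thus $\pi_\Phi(H(t,z,y))=\Phi(t,z,y)$. Since $g(0,\cdot)=0$, the function $\pi_\Phi$ has integral zero over $\R^d$ and over every halfspace with normal orthogonal to $e_0$. So (a) holds for $\pi_\Phi$ whenever $\Phi$ has compact support.

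By density we may assume that the Fourier transform of $\varphi$ is smooth and compactly supported. Let $f=\varphi(\cdot-he_0)-\varphi$. Take a real Schwartz function $k$ on $\R$ whose Fourier transform is $1$ near $0$, and put $k_n(t)=k(t/n)/n$. With convolution in the variable $p_0$,
\[
\|f*k_n\|_1\le\|\varphi\|_1\,\|k_n(\cdot-h)-k_n\|_1\to0.
\]
The Fourier transform $g_n$ of $f-f*k_n$ is smooth, with compact support disjoint from $\{\lambda=0\}$. Hence $f-f*k_n=\pi_\Phi$, where $\widehat\Phi(\lambda,\zeta)=ig_n(\lambda,\lambda\zeta)/\lambda$ and $\Phi\in X_R$ for some $R$. By continuity we may cut $\Phi$ off for large $|t|$. This approximates $f$ by a function $\pi_\Phi$ with $\Phi$ compactly supported.

To obtain (b), let $\chi_0$ be a smooth compactly supported function on $\R^2$ equal to $1$ on the unit disk. As $r\to0$,
\[
\Psi_r(t,z,y)=\chi_0(y)\bigl(\Phi(t,z,ry)-\Phi(t,z,0)\bigr)
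\]
tends to zero in some space $X_{R'}$. The image of $\pi_{\Psi_r}$ under $(p,q)\mapsto(p,q/r)$ therefore tends to zero in $L^1$. It gives mass $\Psi_r(t,z,y/r)$ to $H(t,z,y)$. Subtracting it from $\pi_\Phi$ achieves (b) and preserves (a).
\end{proof}

The second lemma provides the auxiliary measure. Its mass does not grow with $K$, although the number of vertices that it singles out does.

\begin{lemma}\label{lem:web}
Let $K\ge3$ be odd, let $T\ge1$, and let $m\ge8KT$ be an integer. There is a convex polygon $Y\subset\R^2$, with $0$ in its interior and with $M=Km$ vertices $y_1,\dots,y_M$, that has the following property. For every $r>0$ there is an absolutely continuous $\rho\in\Meas$ of mass at most $15m$ such that
\begin{enumerate}[label=(\alph*)]
\item $\rho(H(0,z,y))\ge6m+1$ if $|z|\le T$ and $y\in Y$ is at distance at least $r$ from all the vertices;
\item for each $j$, every $z$ with $|z|\le T$ lies on a segment of length at most $8KT/m$ both of whose endpoints $\tilde z$ satisfy $\rho(H(0,\tilde z,y_j))=6m$.
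\end{enumerate}
\end{lemma}

\begin{proof}
Put $k=(K-1)/2$, $a=k/K$, and $\sigma=3/2+z_1/(4T)$, where $z_1$ is the first coordinate of $z$. For $\sigma\in[1,2]$ and $y=(y',y'')\in(0,\infty)^2$ define
\[
f_1=ma\log(y'/\sigma),\qquad f_2=m(1-a)\log(y''/\sigma),\qquad f_3=m\log\sigma.
\]
Their sum $F(y)=ma\log y'+m(1-a)\log y''$ does not depend on $z$ and is strictly concave. Define $y_j$, for $1\le j\le M$, by
\[
ma\log y_j'=j/K,\qquad m(1-a)\log y_j''=-j/K,
\]
and let $Y$ be the convex hull of these points. The function $F$ vanishes at each $y_j$ and is positive at every non-trivial convex combination of them. So all $y_j$ are vertices. For $y\in Y$ and $\sigma\in[1,2]$ we have $|f_i|<2m$.

Choose $\theta\in(0,1/2)$ such that $F>6\theta$ at all points of $Y$ at distance at least $r$ from the vertices. Consider the $3(4m+1)\le15m$ conditions
\begin{equation}\label{eq:conditions}
f_i\ge n+\theta,\qquad i\in\{1,2,3\},\quad n\in\mathbb Z,\quad|n|\le2m.
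\end{equation}
The number of conditions that hold is $\sum_i(\lfloor f_i-\theta\rfloor+2m+1)$. At a point $(z,y)$ as in (a), more than $F(y)-6\theta+6m>6m$ of them hold even with $2\theta$ in place of $\theta$.

Now let $y=y_j$ and $\sigma=e^{l/m}$, where $l$ is an integer with $kl\equiv j\pmod K$. Then $f_3=l$, $f_1=(j-kl)/K$ and $f_2=-f_1-f_3$ are integers. So exactly $6m$ conditions hold, and none holds with equality. Since $k$ and $K$ are coprime, every $K$th integer $l$ qualifies. If $|z|\le T$, then $\sigma\in[5/4,7/4]$ lies between two consecutive qualifying values $e^{l/m}$. These belong to $[1,2]$ because $m\ge8K$, and they differ by at most $2K/m$. The corresponding values of $z_1$ differ by at most $8KT/m$.

Each condition in~\eqref{eq:conditions} is equivalent to an affine inequality in $(z,y)$. Translate the variable $y$ so that $0$ is interior to $Y$. Each condition then reads $x\in H(0,z,y)$ for a suitable point $x\in\R^d$. Let $\rho$ be the sum of the uniform probability measures on small balls around these points. The inequalities used in both counts are strict, uniformly on the compact sets of parameters involved. So (a) and (b) hold if the balls are small enough.
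\end{proof}

\subsection{Choice of constants}
Put $\eta=\min\{\varepsilon/3,1/(150L)\}$. Choose $h>1$ with $\tail(h-1)\le\eta$, and an odd integer $K\ge300/\eta^2$. Let $\varphi^-$ and $\varphi^+$ be the uniform probability densities on
\[
Q^-=\{|p|\le1\}\times[1,2]^2\qquad\text{and}\qquad Q^+=Q^-+he_0.
\]
Take $\pi$, $r$ and $T\ge h$ from Lemma~\ref{lem:dipole}, such that the error $\pi_0=\pi-\varphi^++\varphi^-$ has norm $c=\|\pi_0\|_1\le1/K$. Put
\[
\psi(x)=|\pi_0(x)|+|\pi_0(-x)|,\qquad\pi^-=\varphi^-+\psi,\qquad\pi^+=\pi^-+\pi.
\]
Then $\pi^\pm\ge\varphi^\pm$. Since $\pi$ has integral zero, both $\pi^\pm$ have mass $1+2c\le2$, and $|\pi(H)|\le2$ for every halfspace $H$. As $\psi$ is even, it gives mass $c$ to every halfspace with $0$ on the boundary. Consequently,
\begin{equation}\label{eq:psi}
\psi(H(t,z,y))\to c\quad\text{as }|y|\to\infty,\text{ uniformly for bounded }t\text{ and }z.
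\end{equation}
Finally choose an integer $m\ge8KT$ so large that $s=\eta/(300m)$ satisfies $T(8KT/m)^2\le s$. Take $Y$ and $M=Km$ from Lemma~\ref{lem:web}. Then
\begin{equation}\label{eq:sM}
sM\ge1/\eta,\qquad sMc\le\eta/300.
\end{equation}

\subsection{One cluster}
Write $Y=\{y\colon\langle y,b_k\rangle\le1\text{ for }k=1,\dots,M\}$, with the edges numbered cyclically so that edges $j$ and $j+1$ meet at $y_j$. Let $v_k\in\R^d$ be the point with $p=-e_0$ and $q=b_k$. For $\Lambda\ge1$ and $1\le j\le M$ define linear bijections
\[
A_0(p,q)=(p,q/\Lambda),\qquad A_j(p,q)=(p,0)+\Lambda(q'v_j+q''v_{j+1}).
\]
They satisfy
\[
A_0^{-1}H(t,z,y)=H(t,z,y/\Lambda),\qquad A_j^{-1}H(t,z,y)=H(t,z,\Lambda a_j(y)),
\]
where $a_j(y)=(\langle y,b_j\rangle-1,\langle y,b_{j+1}\rangle-1)$. The affine map $a_j$ vanishes only at $y_j$, and both its coordinates are non-positive on $Y$. With $\Gamma$ the standard Gaussian measure on $\R^d$, put
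\[
\gamma^\pm=A_0(\Gamma+s\pi^\mp)+s\sum_{j=1}^MA_j\pi^\pm.
\]
These two measures have positive densities and equal masses, and
\begin{equation}\label{eq:diff}
(\gamma^+-\gamma^-)(H(t,z,y))=s\sum_{j=1}^M\pi\bigl(H(t,z,\Lambda a_j(y))\bigr)-s\,\pi\bigl(H(t,z,y/\Lambda)\bigr).
\end{equation}

Let $\Lambda$ be so large that the sets $\{y\colon\Lambda|a_j(y)|\le T\}$ are disjoint and $|y|<\Lambda r$ on $Y$. By Lemma~\ref{lem:dipole}(a), at most one term of the sum is non-zero, so~\eqref{eq:diff} is at most $4s$ in absolute value. By Lemma~\ref{lem:dipole}(b), the $j$th term cancels the last term when $y$ is close to $y_j$. Hence there are $r_0,R>0$, depending on $\Lambda$, such that $\gamma^+(H)=\gamma^-(H)$ for every halfspace outside the compact family
\[
\Bad=\bigl\{H\colon\bd H=\bd H(t,z,y),\ |t|,|z|\le T,\ |y|\le R,\ \min\nolimits_j|y-y_j|\ge r_0\bigr\}.
\]
This includes the halfspaces with normal orthogonal to $e_0$, because $A_0,\dots,A_M$ all fix $e_0$. We may assume that $|y|\le R$ on $2Y$.

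Put $f(t,z)=\tail\bigl(t/\sqrt{1+|z|^2}\bigr)$. As $\Lambda\to\infty$, the following statements hold uniformly for $|t|,|z|\le2T$ and $y\in Y$, where $H=H(t,z,y)$. First, $A_0\Gamma(H)\to f(t,z)$. Second, $|a_k(y)|$ is bounded away from zero for all but at most one index $k$, and for those indices $A_k\psi(H)\to c$ by~\eqref{eq:psi}. Third, if $y=y_j$ and $k\ne j$, then eventually $A_k\varphi^-(H)=0$, since $\langle a_k(y_j),q\rangle$ is negative on $[1,2]^2$. These facts estimate $\gamma^-$, and~\eqref{eq:diff} then estimates $\gamma^+$. We fix $\Lambda$ so large that in this range
\begin{align}
\gamma^\pm(H(t,z,y))&\ge f(t,z)+sMc-6s,\label{eq:lower}\\
\gamma^\pm(H(t,z,y_j))&\le f(t,z)+sMc+5s.\label{eq:upper}
\end{align}

From now on, let $\rho$ be $20s$ times the measure given by Lemma~\ref{lem:web} for the radius $r_0/2$. Then $\rho(\R^d)\le\eta$. Write
\[
G^\pm(H)=\gamma^\pm(H)+\rho(H^\circ).
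\]
Let $|t|,|z|\le T$, let $y\in Y$ be at distance at least $r_0/2$ from the vertices, and let $j$ be arbitrary. We claim that $(t,z)$ is a convex combination of two points $(\tilde t,\tilde z)$ with $|\tilde t|,|\tilde z|\le2T$ and
\begin{equation}\label{eq:gain}
G^\pm(H(\tilde t,\tilde z,y_j))\le G^\pm(H(t,z,y))-8s.
\end{equation}
Take the two endpoints $\tilde z$ from Lemma~\ref{lem:web}(b) and put $\tilde t=t(1+\langle z,\tilde z\rangle)/(1+|z|^2)$. This is an affine function of $\tilde z$ that equals $t$ at $z$, and the bounds on $\tilde t$ and $\tilde z$ follow from $|\tilde z-z|\le1$. If $\vartheta\le|\tilde z-z|$ is the angle between $(1,z)$ and $(1,\tilde z)$, then
\[
f(\tilde t,\tilde z)=\tail\Bigl(\frac{t\cos\vartheta}{\sqrt{1+|z|^2}}\Bigr)\le f(t,z)+T\vartheta^2\le f(t,z)+s.
\]
By~\eqref{eq:lower} and~\eqref{eq:upper}, the $\gamma^\pm$-mass grows by at most $12s$. By Lemma~\ref{lem:web}, the $\rho$-mass falls by at least $20s$. This proves~\eqref{eq:gain}.

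\subsection{The base}
We next add mass near the points $v_k$, which confines the parameter $y$ of a minimizing halfspace to a neighborhood of $Y$. Put $W=\gamma^\pm(\R^d)+\rho(\R^d)+1$, so that $W\le sM+3$ by~\eqref{eq:sM}. For small $\theta\in(0,1/2)$, let $\omega_0$ spread mass $W$ uniformly over each of the segments
\[
I_k=\{(-e_0,ab_k)\colon1-\theta\le a\le1\},\qquad k=1,\dots,M.
\]
We require that $I_k$ lies in the open ball of radius $1/(8\Lambda^2)$ around $v_k$. We have
\[
\omega_0(H(0,z,y))=\sum_kg(\langle y,b_k\rangle),
\]
where $g$ is continuous and non-decreasing, and vanishes on $(-\infty,1]$.

We claim that if $\theta$ is small enough, then for every $H\in\Bad$ and every $\xi\in H$ there is a halfspace $\tilde H=H(\tilde t,\tilde z,\tilde y)$ containing $\xi$, with $|\tilde z|\le2T$ and $\tilde y\in2Y$, such that
\begin{equation}\label{eq:better}
G^\pm(\tilde H)+\omega_0(\tilde H^\circ)\le G^\pm(H)+\omega_0(H^\circ)-s.
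\end{equation}

Suppose first that $H^\circ$ contains one of the segments $I_k$. Then the right side is at least $W-s$, and any $\tilde H=H(\tilde t,0,0)$ containing $\xi$ makes the left side at most $W-1$. This case occurs when $H$ is opposite to some $H(t,z,y)$, because $Y$ is bounded and so $\langle y,b_k\rangle\le0$ for some $k$. It also occurs when $H=H(t,z,y)$ and $(1-\theta)y\notin Y$.

It remains to treat $H=H(t,z,y)$ with $(1-\theta)y\in Y$. Consider the polygon
\[
\bigl\{\tilde y\colon\langle\tilde y,b_k\rangle\le\max\{1,\langle y,b_k\rangle\}\text{ for all }k\bigr\}\subseteq 2Y.
\]
It contains $y$, and it arises from $Y$ by shifting the edges by $O(\theta)$. For small $\theta$, each of its vertices is therefore within $O(\theta)$ of a vertex of $Y$. Write $\xi=(p,q)$, choose a vertex $\tilde y$ of this polygon that maximizes $\langle\cdot,q\rangle$, and let $y_j$ be the nearby vertex of $Y$. Then $\xi\in H(t,z,\tilde y)$. Hence $\xi\in\tilde H=H(\tilde t,\tilde z,\tilde y)$ for one of the two points $(\tilde t,\tilde z)$ in~\eqref{eq:gain}. The properties of $g$ give $\omega_0(\tilde H^\circ)\le\omega_0(H^\circ)$. For small $\theta$, inequality~\eqref{eq:gain} applies to $(1-\theta)y$. Since $G^\pm(H(t,z,y))$ is uniformly continuous on bounded sets of parameters, \eqref{eq:better} follows for all sufficiently small $\theta$, uniformly in $H$ and $\xi$. We fix such a $\theta$.

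\subsection{Many clusters on one base}
Take an integer $n\ge MW$ and a large number $\lambda$. Let $B$ be the affine map that rotates the pair $(p_0+1,\lambda p_1)$ by one $n$th of a full turn and keeps the other coordinates. It has order $n$ and fixes every point of every $I_k$. For $0<i<n$, the point $B^i(0)$ has a negative coordinate $p_0$ that does not depend on $\lambda$, a coordinate $p_1=O(1/\lambda)$, and all other coordinates zero. So we can fix $\lambda$ such that
\begin{equation}\label{eq:apart}
\langle(1,z,y),B^i(0)\rangle<0\qquad\text{for }0<i<n,\ |z|\le2T,\ y\in\R^2.
\end{equation}

Let $\omega$ be the convolution of $\omega_0$ with the uniform probability measure on a small ellipsoid that is centered at $0$ and invariant under the linear part of $B$. Then $\omega$ is absolutely continuous and $B\omega=\omega$. We take the ellipsoid so small that the ball of radius $1/(8\Lambda^2)$ around each $v_k$ still has mass at least $W$, and that
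\begin{equation}\label{eq:smooth}
|(\omega-\omega_0)(H(0,z,y))|\le s/3\qquad\text{for }|z|\le2T,\ |y|\le R.
\end{equation}
This is possible because $\omega_0(H(t,z,y))$ is continuous in $(t,z,y)$ for $|t|<1$. The same bound holds for the opposite halfspaces.

For $\delta>0$, write $\gamma^\pm_\delta$ for the image of $\gamma^\pm$ under $x\mapsto\delta x$, and similarly for $\rho$. Define
\[
\mu^\pm=\omega+\sum_{i=0}^{n-1}B^i\bigl(\gamma^\pm_\delta+\rho_{\sqrt\delta}\bigr).
\]
Both measures are $B$-invariant and have positive densities. Their common total mass is $Z=MW+n(W-1)\le n(sM+3)$.

\subsection{The two depths coincide}
We show that for small $\delta$, no halfspace $\delta H$ with $H\in\Bad$ is minimizing for $\mu^+$ or for $\mu^-$ at any point. By invariance, the same is then true of all $B^i(\delta H)$. On every other halfspace the two measures agree. So a minimizing halfspace for either measure has the same mass under the other, and $D(\cdot;\mu^+)=D(\cdot;\mu^-)$ everywhere.

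We use the following limit. Let $H_*$ be a halfspace $H(0,z,y)$ with $|z|\le2T$, or its opposite. Let $\delta\to0$, and let $H_\delta$ be halfspaces whose unit inner normals converge to that of $H_*$ and whose boundaries are at distance $O(\delta^{-1/4})$ from $0$. Both $\delta H_\delta$ and $\sqrt\delta H_\delta$ converge to $H_*$. The clusters with $i\ne0$ converge weakly to atoms at $B^i(0)$, which are not on $\bd H_*$ by~\eqref{eq:apart}. Therefore
\begin{equation}\label{eq:limit}
\mu^\pm(\delta H_\delta)=\gamma^\pm(H_\delta)+\rho(H_*)+\omega(H_*)+J(H_*)+o(1),
\end{equation}
where $J(H_*)=0$ for $H_*=H(0,z,y)$, and $J(H_*)=(n-1)(W-1)$ for its opposite.

Suppose, for a contradiction, that along a sequence $\delta\to0$ and for a fixed sign, $\delta H_\delta$ is minimizing at $\delta\xi_\delta$, where $H_\delta\in\Bad$ and $\xi_\delta\in\bd H_\delta$. Passing to a subsequence, we have $H_\delta\to H\in\Bad$ and one of two cases.

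\smallskip\noindent
\textbf{Case I:} $\xi_\delta\to\xi\in\bd H$. Take $\tilde H$ from~\eqref{eq:better} and put $\tilde H_\delta=\tilde H+\xi_\delta-\xi$, which contains $\xi_\delta$. By \eqref{eq:better}, \eqref{eq:smooth} and \eqref{eq:limit},
\[
\mu^\pm(\delta\tilde H_\delta)\le\mu^\pm(\delta H_\delta)-s/3+o(1).
\]
This contradicts minimality.

\smallskip\noindent
\textbf{Case II:} $|\xi_\delta|\to\infty$. Let $u_\delta$ be the unit inner normal of $H_\delta$, and put
\[
\ell_\delta=\min\{|\xi_\delta|^{1/2},\delta^{-1/4}\},\qquad\tilde u_\delta=u_\delta+\ell_\delta\,\xi_\delta/|\xi_\delta|^2.
\]
Let $\tilde H_\delta$ have inner normal $\tilde u_\delta$ and $\xi_\delta$ on its boundary. Then $\tilde u_\delta-u_\delta\to0$, while $\langle\tilde u_\delta,\xi_\delta\rangle=\ell_\delta+O(1)\to\infty$. Hence $\gamma^\pm(\tilde H_\delta)\to0$, and~\eqref{eq:limit} applies to both $H_\delta$ and $\tilde H_\delta$ with $H_*=H^\circ$. It gives
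\[
\mu^\pm(\delta\tilde H_\delta)=\mu^\pm(\delta H_\delta)-\gamma^\pm(H)+o(1).
\]
Since $\gamma^\pm(H)>0$, this again contradicts minimality.

\subsection{The location of the mass}
Let $\delta$ be small, and write $D$ for the common depth of $\mu^+$ and $\mu^-$. The compact sets $E^\pm=\bigcup_{j=1}^MA_jQ^\pm$ satisfy $\gamma^\pm(E^\pm)\ge sM$.

The set $A_jQ^+$ lies in $H=H(h-1,0,y_j)$, and $\omega_0(H^\circ)=0$. By \eqref{eq:upper}, \eqref{eq:smooth} and \eqref{eq:limit},
\[
\mu^+(\delta H)\le\tail(h-1)+sMc+5s+\eta+s/3+o(1).
\]
Together with~\eqref{eq:sM}, this gives $D<3\eta$ on $\delta E^+$ for small $\delta$.

Now let $\xi\in A_jQ^-$, and consider any halfspace $\{x\colon\langle u,x\rangle\ge\delta\langle u,\xi\rangle\}$. Scale $u$ so that $|A_0u|=1$. Then $|u|\le\Lambda$, the $p$-part of $u$ has norm at most $1$, and $\langle u,\cdot\rangle$ is standard normal under $A_0\Gamma$. If $\langle u,v_k\rangle\le1/(4\Lambda)$ for both $k=j$ and $k=j+1$, then $\langle u,\xi\rangle\le2$, and the halfspace has $\mu^-$-mass at least $\tail(2)>1/50$. Otherwise $\langle u,\cdot\rangle\ge1/(8\Lambda)$ on the ball of radius $1/(8\Lambda^2)$ around some $v_k$. For small $\delta$, uniformly in $\xi$ and $u$, the halfspace contains that ball and has mass at least $W>1$. Thus $D\ge1/50\ge3L\eta$ on $\delta E^-$.

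By invariance, both bounds on $D$ hold in all $n$ clusters. Put $\mu=\mu^+/Z$, $\nu=\mu^-/Z$ and $\alpha=3\eta/Z$. These probability measures have positive densities and the same depth. Each of $\mu(\R^d\setminus D_\alpha)$ and $\nu(D_{L\alpha})$ is at least
\[
\frac{nsM}{Z}\ge\frac{sM}{sM+3}\ge1-3\eta\ge1-\varepsilon,
\]
by~\eqref{eq:sM}. This completes the proof of Theorem~\ref{thm}.

\begin{thebibliography}{99}

\bibitem{BFGHR} I.~B\'ar\'any, M.~Fradelizi, X.~Goaoc, A.~Hubard and G.~Rote. Random polytopes and the wet part for arbitrary probability distributions. arXiv:1902.06519, 2019.

\bibitem{BL} I.~B\'ar\'any and D.~G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35:274--291, 1988.

\bibitem{Clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42:488--499, 1995.

\bibitem{DG} D.~L. Donoho and M.~Gasko. Breakdown properties of location estimates based on halfspace depth and projected outlyingness. \emph{Ann. Statist.} 20:1803--1827, 1992.

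\bibitem{GW} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25:569--590, 2001.

\bibitem{KZ} L.~Kong and Y.~Zuo. Smooth depth contours characterize the underlying distribution. \emph{J. Multivariate Anal.} 101:2222--2226, 2010.

\bibitem{LN} P.~Laketa and S.~Nagy. Partial reconstruction of measures from halfspace depth. arXiv:2208.03959, 2022.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{LiuSingh} R.~Y. Liu and K.~Singh. A quality index based on data depth and multivariate rank tests. \emph{J. Amer. Statist. Assoc.} 88:252--260, 1993.

\bibitem{MSW} J.~Matou\v{s}ek, R.~Seidel and E.~Welzl. How to net a lot with little: small $\varepsilon$-nets for disks and halfspaces. In \emph{Proc. 6th Annual Symposium on Computational Geometry}, 16--22, 1990.

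\bibitem{Nagy} S.~Nagy. Halfspace depth does not characterize probability distributions. \emph{Statist. Papers} 62:1135--1139, 2021.

\bibitem{NSW} S.~Nagy, C.~Sch\"utt and E.~M. Werner. Halfspace depth and floating body. \emph{Stat. Surv.} 13:52--118, 2019.

\bibitem{Natterer} F.~Natterer. \emph{The Mathematics of Computerized Tomography}. Teubner and Wiley, 1986.

\bibitem{PT} J.~Pach and G.~Tardos. Tight lower bounds for the size of epsilon-nets. \emph{J. Amer. Math. Soc.} 26:645--658, 2013.

\bibitem{Pafis} M.~Pafis. Economic cap coverings for log-concave measures. arXiv:2611.29013, 2026.

\bibitem{SR} A.~Struyf and P.~J. Rousseeuw. Halfspace depth and regression depth characterize the empirical distribution. \emph{J. Multivariate Anal.} 69:135--153, 1999.

\bibitem{Tukey} J.~W. Tukey. Mathematics and the picturing of data. In \emph{Proc. International Congress of Mathematicians (Vancouver, 1974)}, Vol.~2, 523--531, 1975.

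\end{thebibliography}

\end{document}
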